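# Decoupled Weight Decay Can Learn Invariant Predictors from Heterogeneous Minibatches

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight decay of AdamW acts as a dynamic regularizer, which penalizes each parameter according to the second moment of its gradient. We show that this lets AdamW learn predictors that no fixed regularizer can identify. Suppose each minibatch comes from one of several environments. The loss restricted to an unknown set of coordinates is the same in all environments. In every other coordinate, the gradient has nondegenerate sampling noise and varies across environments by at least a fixed fraction of its mean, however small.

We analyze AdamW with constant weight decay and any momentum parameters $0<\beta_1\le\beta_2<1$, using large batches, small steps and a small stabilizer. On a deep residual diagonal network of suitable scale, it keeps all spurious weights near zero. If the restricted loss is smooth, convex and has bounded sublevel sets, AdamW also minimizes it, with iteration and sample counts polynomial in the problem parameters and polylogarithmic in the number of features. We further give stationarity guarantees for nonconvex losses and an analogous result for a simple softmax attention model.

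In contrast, no fixed regularizer added to the pooled loss solves all these problems. On an explicit instance, the late iterates of small-step $\ell_2$-regularized Adam on the same network miss the invariant predictor for every penalty strength.

## 1 Introduction

AdamW (Loshchilov & Hutter, 2019) shrinks the weights directly instead of adding an $\ell_2$ penalty to the loss given to Adam (Kingma & Ba, 2015), and it often generalizes better. Zhou et al. (2024) describe the difference through a dynamic regularizer $\frac\lambda2\sum_jx_j^2\sqrt{n_{k,j}+\delta}$, where $n_k$ is the running second moment of the gradient. They argue for its benefit by comparing two PAC-Bayesian upper bounds of the same order. This leaves a basic question open: can the dynamic regularizer learn something that a fixed one cannot?

Its form suggests where to look. Let each minibatch come from a single environment $e$, such as a site or a data shard, with loss $F_e$. For large batches, long memory and $\delta=0$, the regularizer is roughly
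$$\frac\lambda2\sum_jx_j^2\Big(\operatorname{avg}_e\,[\partial_jF_e(x)]^2\Big)^{1/2}.$$
This vanishes exactly when every nonzero weight is stationary in every environment. The penalty that Fan et al. (2024) designed for finding invariant predictors has the same zero set. This observation is only a motivation, and our proofs treat the discrete stochastic algorithm itself.

**Contributions:** We show that AdamW can find invariant predictors without environment labels or an invariance penalty.

Firstly, for any network and $0<\beta_1\le\beta_2<1$, we prove that fluctuations of a gradient coordinate lower the level at which AdamW caps the corresponding parameter (Theorem 1). The cap depends on the relative size of the fluctuations, so a strong spurious signal cannot evade it.

Next, we show that depth turns this cap into feature selection. We use a suitably scaled residual diagonal network, large batches, small steps, a small stabilizer, and Assumptions 1–3 below. AdamW then keeps the spurious weights near zero. It minimizes a convex invariant loss in polynomial time and satisfies stationarity guarantees on a smooth nonconvex one (Theorems 2 and 3). Two environments suffice, and the spurious features may be the more predictive ones in both. The convex result extends to many passes over a finite training set and gives an out-of-distribution risk bound (Theorem 5). The same selection occurs in a softmax attention model with exact environment gradients (Theorem 4).

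Finally, we give two problems with the same pooled distribution and different invariant predictors. AdamW solves both, while no fixed regularizer can. On a third problem, the late iterates of small-step $\ell_2$-regularized Adam fail for every penalty strength, even with the same network and minibatches (Theorem 6).

## 2 Related Work

**Convergence Analysis.** Zhou et al. (2024) study stationarity of the dynamically regularized loss. Li et al. (2025) obtain a rate for the original loss when the weight decay shrinks with the horizon. Xie & Li (2024) show that a limit of full-batch AdamW is a KKT point under the constraint $\|x\|_\infty\le1/\lambda$. Theorem 1 builds on their logarithmic telescoping bound for the average update. It adds a negative variance term, on which all our positive results rest. The view of Adam as a sign method damped by relative variance is due to Balles & Hennig (2018) and was developed further by Orvieto & Gower (2025).

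**Generalization Analysis.** Zhuang et al. (2022) attribute the advantage of AdamW to scale-freeness, and Tang et al. (2025) study batch size and weight decay in neural networks. Vasudeva et al. (2025) find Adam less prone than SGD to spurious correlations. Treny Ortega (2026) reports that the advantage of AdamW on a shortcut task depends on the basis of the features. Our results likewise need the spurious features to be coordinates. Diagonal networks are a standard model for implicit bias (Woodworth et al., 2020).

**Invariance Learning.** Invariant predictors are usually sought through explicit tests, penalties or gradient masks (Peters et al., 2016; Arjovsky et al., 2019; Parascandolo et al., 2021; Fan et al., 2024). The closest work is that of Xu et al. (2024), who show that heterogeneous batches alone can make SGD recover the invariant part of a matrix sensing problem. Their result needs sufficiently strong heterogeneity and a large step size, but no coordinate alignment. Ours allows any fixed positive level of heterogeneity, uses small steps, and covers general losses.

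## 3 Notation and Preliminaries

**AdamW & $\ell_2$-regularized Adam.** Given minibatch gradients $g_k$, AdamW performs
$$m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad n_k=\beta_2n_{k-1}+(1-\beta_2)g_k^2,\qquad x_{k+1}=(1-\eta\lambda)x_k-\eta\psi_k,\tag{1}$$
where $\psi_k=m_k/\sqrt{n_k+\delta}$ and $\delta>0$. As in Zhou et al. (2024), we set $m_0=g_0$ and $n_0=g_0^2$. The $\ell_2$-regularized variant drops the factor $1-\eta\lambda$ and adds $\lambda_2x_k$ to $g_k$.

Throughout, $0<\beta_1\le\beta_2<1$ are fixed, which includes the default $(0.9,0.999)$. We write
$$\tau=\eta\lambda\in(0,1),\qquad B=\sqrt{\frac{1-\beta_1}{1-\beta_2}},\qquad \Delta(a,c)=\frac{|a-c|}{|a|+|c|},\qquad \Delta(0,0)=1.$$

**Environments and Network.** Each $e$ in a finite set $\mathcal E$ has a distribution $\mathcal D_e$ and a loss $F_e(w)=\mathbb E_{\xi\sim\mathcal D_e}f(w;\xi)$, where $w\in\mathbb R^d$. Each iteration draws $e$ uniformly and then draws $b$ independent samples from $\mathcal D_e$. The symbols $\operatorname{avg}_e$ and $\operatorname{sd}_e$ denote the mean and standard deviation over $e$.

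The weights come from a residual diagonal network with depth $L\ge3$, output scale $\alpha>0$ and residual scale $r>0$:
$$w_j=\alpha\Big[\prod_{l=1}^L(1+rx_{jl})-\prod_{l=1}^L(1-rx_{jl})\Big].\tag{2}$$
The optimizer acts on $x$ and starts at $x_0=0$. By symmetry, the $L$ parameters of coordinate $j$ remain equal. With $s_j=2rx_{jl}$, we therefore have
$$w_j=\Phi(s_j):=\alpha\big[(1+s_j/2)^L-(1-s_j/2)^L\big],\qquad \frac{\partial w_j}{\partial x_{jl}}=\frac{2r}{L}\Phi'(s_j).$$

**Analysis Assumptions.** Split $w=(u,v)$, where $u$ collects the coordinates in a nonempty set $S\subsetneq[d]$ of size $q$. The algorithm does not know $S$. The constants below satisfy $G,H,R\ge1$ and $\chi,\sigma\in(0,1]$.

**Assumption 1** (Regularity). *For all $\xi,w,w'$, we have $\|\nabla f(w;\xi)-\nabla f(w';\xi)\|_\infty\le H\|w-w'\|_1$. Moreover, $\|\nabla f(w;\xi)\|_\infty\le G$ whenever $\|u\|_\infty\le R$ and $\|v\|_1\le1$.*

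**Assumption 2** (Invariance). *The function $F_\star(u):=F_e(u,0)$ does not depend on $e$, and $\mathcal K:=\{u:F_\star(u)\le F_\star(0)+1\}\subset[-R,R]^q$.*

**Assumption 3** (Heterogeneity). *For all $j\notin S$ and $\|u\|_\infty\le R$,*
$$\operatorname{sd}_e\,\partial_jF_e(u,0)\ge\chi\,|\operatorname{avg}_e\,\partial_jF_e(u,0)|,\qquad \operatorname{avg}_e\operatorname{Var}_{\xi\sim\mathcal D_e}[\partial_jf(u,0;\xi)]\ge2\sigma^2.$$

We call a minimizer of $F_\star$, padded with $v=0$, an *invariant predictor*.

For an example, take a smooth loss $\varphi(\langle w,z\rangle,y)$ on bounded data. Let the law of $(z_S,y)$ be common to all environments, and let
$$\mathbb E_e[z_j\mid z_S,y]=\gamma_{e,j}\,\phi_j(z_S,y)\qquad(j\notin S).\tag{3}$$
Then $\partial_jF_e(u,0)=\gamma_{e,j}\mathbb E[\varphi'\phi_j]$. So the first part of Assumption 3 holds for some $\chi>0$ as soon as each $\gamma_{e,j}$ is nonconstant in $e$. The second part holds if $\operatorname{Var}_e(z_j\mid z_S,y)$ and $\mathbb E[\varphi'^2]$ are bounded away from zero. Pure noise features correspond to $\phi_j=0$.

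## 4 Convergence Analysis

We begin with an inequality that holds for any network and any gradient sequence. Fix one parameter, omit its index, and set $g_t=g_0$ for $t<0$. Define the relative variance of its recent gradients by
$$\varrho_t=1-\frac{m_t^2}{\tilde n_t+\delta}\in[0,1],\qquad \tilde n_t=(1-\beta_1)\sum_{i\ge0}\beta_1^ig_{t-i}^2 .$$

**Theorem 1.** *Suppose $|g_t|\le c_\infty$ for $t\le k$, and put $e_0=\frac{\tau\log(1+c_\infty^2/\delta)}{2(1-\beta_2)}$. Then AdamW satisfies*
$$\lambda|x_{k+1}|\le(1-\tau)^{k+1}\lambda|x_0|+\sum_{t=0}^k\tau(1-\tau)^{k-t}\Big(1-\frac{\varrho_t}2\Big)+e_0.\tag{4}$$
*Moreover, $|\psi_t|\le B$ and $\varrho_t\ge\frac45\beta_1(1-\beta_1)\Delta(g_t,g_{t-1})^2$.*

The proof is in Appendix B.1. A steady gradient can hold $\lambda|x|$ near one. By (4), a fluctuating gradient cannot, even if it is large and never changes sign. The gap between these two levels may be small, but the network (2) magnifies it exponentially in $L$.

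We choose the hyperparameters so that weights of size $R$ fall inside this gap. Let
$$K=1+|\mathcal E|^{1/4}+\frac{3G}\sigma,\qquad h=\frac{\chi}{15K^2},\qquad\kappa=\frac{\beta_1(1-\beta_1)h^2}{10}.$$
Given an accuracy $\epsilon\in(0,1)$, a failure probability $p\in(0,1)$, a horizon $T$ and a batch size $b$, put
$$\zeta=3G\sqrt{\log(4dT/p)/b},\qquad \epsilon_0=\min\{\epsilon,\sigma/(2H\sqrt b)\},$$
and set
$$\lambda=2r,\qquad L=\Big\lceil\frac3\kappa\log\frac{dR}{\epsilon_0}\Big\rceil,\qquad\Phi(1-\kappa)=R,\qquad\delta=(\lambda\alpha\zeta)^2.\tag{5}$$
The third equation determines $\alpha$. The weight decay does not shrink with $\epsilon$ or $T$. Both $\alpha$ and $\delta$ are exponentially small in $L$.

### 4.1 Results on General Nonconvex Problems

Let $Z=\{u\in\mathcal K:u_j\,\partial_jF_\star(u)=0\text{ for all }j\in S\}$.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $F_\star$ is $C^\infty$. There are $b$, $\tau$ and $T_0$ such that $b$, $1/\tau$ and $T_0$ are bounded by a polynomial in $\log(4dT/p)$, whose coefficients depend on $F_\star$, $\epsilon$ and the problem constants. If $T\ge T_0$, then AdamW with (2) and (5) satisfies the following with probability at least $1-p$.*

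1. *For every $k<T$, we have $\|v_k\|_1\le\epsilon$.*
2. *We have $\frac1T\sum_{k<T}\sum_{j\in S}|u_{k,j}\,\partial_jF_\star(u_k)|\le\epsilon$. For each $j\in S$, the bound $|\partial_jF_\star(u_k)|\le\epsilon$ holds at least once in every $T_0$ consecutive iterations.*
3. *If $Z$ is finite, then $\|\nabla F_\star(u_k)\|_\infty\le\epsilon$ for all but $\epsilon T$ indices $k<T$.*

The proof is in Appendices B.2 and B.3. The guarantee concerns the invariant loss $F_\star$, which the algorithm is never given. The gradient of the pooled loss in the spurious weights may remain large throughout the run.

### 4.2 Results on Convex Problems

For a convex invariant loss, all bounds are polynomial and the guarantee holds at every late iterate. The problem is in general still nonconvex in the trained parameters $x$.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $F_\star$ is convex. There are $b$, $\tau$ and $T_0$ such that $b$, $1/\tau$ and $T_0$ are bounded by a polynomial in*
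$$q,\ R,\ G,\ H,\ |\mathcal E|,\ 1/\sigma,\ 1/\chi,\ 1/\epsilon,\ \log(4dT/p).$$
*With probability at least $1-p$, AdamW with (2) and (5) satisfies*
$$\|v_k\|_1\le\epsilon\quad(0\le k<T),\qquad F_\star(u_k)-\min F_\star\le\epsilon\quad(T_0\le k<T).\tag{6}$$

The proof is in Appendices B.2 and B.4. The horizon enters the hyperparameters only through $\log T$. Thus AdamW remains near-optimal far longer than it takes to get there, and no early stopping is involved. The invariant features may be arbitrarily correlated with each other.

### 4.3 Results on Softmax Attention

A softmax can play the role of depth. Consider a head that averages $d$ token values with weights $\pi(x)=\operatorname{softmax}(x)$ and is trained to correlate with the label. Token 1 has correlation $\gamma$ in both of two environments, token 2 has correlation $\gamma_e$, and the other tokens have none. Then
$$F_e(x)=-\gamma\,\pi_1(x)-\gamma_e\,\pi_2(x),\qquad e\in\{1,2\}.$$

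**Theorem 4.** *Let $\gamma\in(0,1]$, and let $\gamma_1\ne\gamma_2$ lie in $[0,1]$. Run AdamW from $x_0=0$ with the exact gradient of a uniformly random $F_e$ at each step. Set*
$$\kappa=\frac{\beta_1(1-\beta_1)(\gamma_1-\gamma_2)^2}{2880},\qquad\lambda=\frac{2-\kappa}{\log(d-2)}.$$
*Fix $\epsilon>0$, then any sufficiently large $d$, and then any sufficiently small $\delta$. For every $T$ and $p$, there are $\tau$ and $T_0$ with $1/\tau,T_0=O(\log(2T/p))$ such that, with probability at least $1-p$, we have $\pi_1(x_k)\ge1-\epsilon$ for all $T_0\le k<T$.*

The proof is in Appendix B.5. The hidden constant depends on all the fixed quantities, including $d$. Attention settles on the invariant token even when both $\gamma_1$ and $\gamma_2$ exceed $\gamma$.

## 5 Generalization Analysis

### 5.1 Generalization Results

Now let each environment supply a fixed training set of $n_{\rm tr}$ independent samples. Each minibatch is drawn with replacement from one uniformly chosen training set. Call a test distribution *compatible* if its loss $F_{\rm test}$ satisfies $F_{\rm test}(u,0)=F_\star(u)$. In example (3), this allows any conditional law for the bounded spurious features.

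**Theorem 5.** *Take the assumptions and hyperparameters of Theorem 3. Suppose that, for a sufficiently large absolute constant $C$,*
$$n_{\rm tr}\ge Cb\,(G/\sigma)^4\big[q\log(2qRHGb/\sigma)+\log(2d|\mathcal E|/p)\big].$$
*Then (6) holds with probability at least $1-2p$. On the same event,*
$$\sup_{\text{compatible}}F_{\rm test}(w_k)\le\min F_\star+(1+G)\epsilon\qquad(T_0\le k<T).$$

The proof is in Appendix C.1. For linear predictors, no choice of $w$ has worst-case risk below $\min F_\star$, because a test distribution may set the spurious features to zero. AdamW therefore approaches the optimal worst-case risk.

### 5.2 Comparison with $\ell_2$-regularized Adam

We give two lower bounds. The first covers every fixed regularizer. The second treats the actual iterates of $\ell_2$-regularized Adam, which also see the heterogeneous minibatches.

**Theorem 6.**

1. *There are two least-squares problems that satisfy Assumptions 1–3 with common constants and have the same pooled distribution. Any rule that depends only on the pooled distribution misses the invariant predictor of one of them by at least $1/4$ in $\ell_\infty$, with probability at least $1/2$.*
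2. *There is a least-squares problem satisfying Assumptions 1–3, with invariant predictor $w_\star$, for which the following holds. Run $\ell_2$-regularized Adam on (2) from zero, with any $L\ge3$, $\alpha\le1$, $r>0$, $\delta>0$, and*
$$\eta\le\frac{1-\sqrt{\beta_1}}{40rLB},\qquad b\ge C\log(2T/p).$$
*There is an index $k_0$, independent of $\lambda_2$ and $T$, such that with probability at least $1-p$,*
$$\|w_k-w_\star\|_\infty\ge0.4\qquad\text{for all }\lambda_2\ge0\text{ and }k_0\le k<T.$$
*On one compatible test distribution, these iterates have excess risk at least $0.08$.*

The proof is in Appendix C.2. Part 1 applies to any rule that selects a stationary point from the pooled loss plus a fixed regularizer, in any parametrization and with unlimited data.

Part 2 includes plain Adam. It also includes the network and hyperparameters with which AdamW succeeds in Theorem 3, and for those $k_0\le\lceil3/(\tau(1-\beta_1))\rceil$. The mechanism is that an $\ell_2$ penalty screens features by the size of their gradients, whereas decoupled decay screens them by the steadiness of their gradients. Part 2 makes no claim about early stopping or larger steps.

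## 6 Conclusion

We proved that decoupled weight decay can use differences between minibatches to find invariant predictors that the pooled loss does not identify. The analysis has clear limits. It needs coordinate-aligned features, large single-environment batches and an amplifying parametrization. It assumes that the whole restricted loss is invariant, which is stronger than invariance of the conditional law of the label. Our constants are far from practical values, and we report no experiments. Whether dense networks select features in the same way remains open.

## References

M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

L. Balles and P. Hennig. Dissecting Adam: The sign, magnitude and variance of stochastic gradients. *ICML*, 2018.

J. Fan, C. Fang, Y. Gu, and T. Zhang. Environment invariant linear least squares. *Annals of Statistics*, 2024.

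D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

H. Li, Y. Dong, and Z. Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. arXiv:2505.11840, 2025.

I. Loshchilov and F. Hutter. Decoupled weight decay regularization. *ICLR*, 2019.

Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

A. Orvieto and R. Gower. In search of Adam's secret sauce. *NeurIPS*, 2025.

G. Parascandolo, A. Neitz, A. Orvieto, L. Gresele, and B. Schölkopf. Learning explanations that are hard to vary. *ICLR*, 2021.

J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. *JRSS B*, 2016.

X. Tang, H. Zhang, Y. Cao, and D. Zou. Understanding the generalization of stochastic gradient Adam in learning neural networks. arXiv:2510.11354, 2025.

A. Treny Ortega. Spreading a shortcut can reverse AdamW's advantage over L2. arXiv:2611.39920, 2026.

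B. Vasudeva, J. W. Lee, V. Sharan, and M. Soltanolkotabi. The rich and the simple: On the implicit bias of Adam and SGD. arXiv:2505.24022, 2025.

B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. *ICML*, 2024.

Y. Xu, Y. Gu, and C. Fang. The implicit bias of heterogeneity towards invariance: A study of multi-environment matrix sensing. *NeurIPS*, 2024.

P. Zhou, X. Xie, Z. Lin, and S. Yan. Towards understanding convergence and generalization of AdamW. *IEEE TPAMI*, 2024. We follow the earlier anonymous manuscript of the same title.

Z. Zhuang, M. Liu, A. Cutkosky, and F. Orabona. Understanding AdamW through proximal methods and scale-freeness. arXiv:2202.00089, 2022.

## A Auxiliary Lemmas

This appendix states four lemmas, which are proved in Appendix D. Appendices B and C prove the results of Sections 4 and 5. We write $\mathcal F_t$ for the history before minibatch $t$ is drawn.

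**Lemma 7.** *The function $\Phi$ is odd and increasing. On $\mathbb R$, it satisfies $|\Phi''|\le L\Phi'$ and $\alpha L\le\Phi'\le L(\alpha+|\Phi|)$. On $[-1,1]$, it satisfies $\Phi'\ge\frac L3|\Phi|$.*

**Lemma 8** (Steady gradients). *Suppose one parameter has gradients $g_t=a_t\hat g_t$ for $t\le k$, where $a_t>0$, $|\hat g_t|\le\bar G$ and $|\log(a_t/a_{t-1})|\le\mu_1$. Suppose also that $|\hat g_{k-i}-D|\le\zeta+\mu_2i$ for $0\le i\le k$. If*
$$\delta\le a_k^2\zeta^2,\qquad\mu_1\le(1-\beta_2)/4,\qquad\bar G\mu_1+\mu_2\le(1-\beta_2)\zeta/8,$$
*then $D\psi_k\ge|D|-5B\zeta$.*

**Lemma 9** (Fluctuating gradients). *Let one parameter start at zero, and let $k^*\le T$ be a stopping time. For $t<k^*$, suppose $|g_t|\le c_\infty$ and $\mathbb E[\Delta(g_t,c)^2\mid\mathcal F_t]\ge h^2$ for every real $c$. Put $\kappa=\beta_1(1-\beta_1)h^2/10$, and assume $\tau,e_0\le\kappa$. With probability at least $1-Te^{-2\kappa^2/\tau}$, we have $\lambda|x_k|\le1-2\kappa$ for all $k\le k^*$.*

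To cover training sets as well, we use invariance and heterogeneity only in the following relaxed form. For $\|u\|_\infty\le R$, $e\in\mathcal E$ and $j\notin S$, with derivatives taken at $(u,0)$,
$$\begin{gathered}\|\nabla_uF_e-\nabla F_\star\|_\infty\le G/\sqrt b,\qquad \operatorname{avg}_e\operatorname{Var}[\partial_jf]\ge\sigma^2,\\ \chi|\operatorname{avg}_e\partial_jF_e|\le\operatorname{sd}_e\partial_jF_e+\sigma/\sqrt b.\end{gathered}\tag{7}$$

**Lemma 10.** *Suppose Assumption 1 and (7) hold. Let $\|u\|_\infty\le R$, $\|v\|_1\le\epsilon_0$ and $j\notin S$. Then coordinate $j$ of the minibatch gradient in $w$, denoted $\hat g$, satisfies $\mathbb E\,\Delta(\hat g,c)^2\ge h^2$ for every real $c$, where $h=\chi/(15K^2)$.*

## B Proof of Results in Section 4

### B.1 Proof of Theorem 1

*Proof.* Jensen's inequality and $\beta_1\le\beta_2$ give $m_t^2\le\tilde n_t\le B^2n_t$. Hence $|\psi_t|\le B$.

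Put $V_t=n_t+\delta$ and $\tilde V_t=\tilde n_t+\delta$, with $V_t=V_0$ for $t<0$. Let $A=(\beta_2-\beta_1)/(1-\beta_2)$. Substituting $g_t^2+\delta=(V_t-\beta_2V_{t-1})/(1-\beta_2)$ into $\tilde V_t$ yields
$$\frac{\tilde V_t}{V_t}=1+A\sum_{i\ge1}(1-\beta_1)\beta_1^{i-1}\Big(1-\frac{V_{t-i}}{V_t}\Big).$$
Define $Y_t=\sum_{i\ge0}\beta_1^i\log(V_{t-i}/\delta)\ge0$. Since $1-y\le-\log y$, the right side is at most $1+A(Y_t-Y_{t-1})$. By the AM–GM inequality,
$$|\psi_t|\le\frac12\Big(\frac{\tilde V_t}{V_t}+\frac{m_t^2}{\tilde V_t}\Big)\le1-\frac{\varrho_t}2+\frac A2(Y_t-Y_{t-1}).$$

The weights $\theta_t=\tau(1-\tau)^{k-t}$ increase in $t$, so summation by parts gives
$$\sum_{t=0}^k\theta_t(Y_t-Y_{t-1})\le\tau Y_k\le\frac{\tau\log(1+c_\infty^2/\delta)}{1-\beta_1}.$$
Now unroll $\lambda x_{t+1}=(1-\tau)\lambda x_t-\tau\psi_t$ and use $A/(1-\beta_1)\le1/(1-\beta_2)$. This proves (4).

Finally, $\tilde n_t-m_t^2$ is a weighted variance. Keeping its two most recent terms gives
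$$\tilde n_t-m_t^2\ge\beta_1(1-\beta_1)\big[(g_t-m_t)^2+(g_{t-1}-m_t)^2\big]\ge\beta_1(1-\beta_1)\,m_t^2\,\Delta(g_t,g_{t-1})^2.$$
For the second step, the squared distance from $(m,m)$ to the line spanned by $(a,c)\ne0$ is $m^2(a-c)^2/(a^2+c^2)\ge m^2\Delta(a,c)^2$. The case $a=c=0$ is immediate. Thus $\varrho_t\ge y/(1+y)\ge4y/5$, where $y=\beta_1(1-\beta_1)\Delta(g_t,g_{t-1})^2\le1/4$. □

### B.2 Common Estimates for Theorems 2 and 3

Define
$$\begin{gathered}\iota=2B\tau,\qquad M=3LR,\qquad\Gamma=qM(GL+HqM),\qquad\nu=6BqM\zeta,\\ N=\lceil\tau^{-1}\log(5/\kappa)\rceil,\qquad t_1=1+\log(5/\kappa)\ge\tau N.\end{gathered}$$
By (5), $R(2/3)^L\le\alpha\le R$. Hence $\Lambda:=\log(1+4R^2G^2/(\alpha\zeta)^2)=O(L+\log b)$. We always require
$$\zeta\le\frac15,\qquad\iota(GL+HqM)\le\frac{(1-\beta_2)\zeta}8,\qquad\tau\Lambda\le2(1-\beta_2)\kappa,\qquad\tau\le\frac{\kappa^2}{\log(4dT/p)}.\tag{8}$$

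Let $k^*$ be the first $k$ at which $u_k\notin\mathcal K$ or $\|v_k\|_1>\epsilon_0$, capped at $T$. For $k<k^*$, all coordinates satisfy $|s_{k,j}|\le1-\kappa$, and
$$s_{k+1,j}-s_{k,j}=-\tau(\psi_{k,j}+s_{k,j}).$$
Each step therefore has size at most $\iota$. By Lemma 7 and (8), we have $\Phi'(s_{k,j})\le2LR$, and $\Phi'\le M$ along the step.

The gradient received by AdamW is $a_{k,j}\hat g_{k,j}$. Here $\hat g_k$ is the minibatch gradient in $w$, and $a_{k,j}=\lambda\Phi'(s_{k,j})/L\in[\lambda\alpha,2\lambda R]$.

**Step 1. The spurious weights.** The function $\Delta$ is unchanged when both arguments are scaled by a positive number, and $a_{k,j}$ is $\mathcal F_k$-measurable. So Lemma 10 lets us apply Lemma 9 with $c_\infty=2\lambda RG$. With probability at least $1-p/2$, we obtain $|s_{k,j}|\le1-2\kappa$ for all $j\notin S$ and $k\le k^*$. Lemma 7 then gives
$$\|v_k\|_1\le d\,\Phi(1-2\kappa)\le dRe^{-\kappa L/3}\le\epsilon_0\qquad(k\le k^*).\tag{9}$$

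**Step 2. Descent.** By Hoeffding's inequality, (7) and $H\epsilon_0\le G/(2\sqrt b)$, with probability at least $1-p/2$,
$$|\hat g_{k,j}-\partial_jF_\star(u_k)|\le\zeta\qquad(j\in S,\ k<k^*).$$
We work on both events from now on. Apply Lemma 8 with $\bar G=G$, $\mu_1=L\iota$ and $\mu_2=HqM\iota$. Writing $D_{k,j}=\partial_jF_\star(u_k)$, we get
$$D_{k,j}\psi_{k,j}\ge|D_{k,j}|-5B\zeta.\tag{10}$$
Consequently $D_{k,j}(s_{k+1,j}-s_{k,j})\le-\tau(\kappa|D_{k,j}|-5B\zeta)$. Put
$$W_k=\sum_{j\in S}\Phi'(s_{k,j})|D_{k,j}|\ \ge\ \sum_{j\in S}|u_{k,j}D_{k,j}|.$$
The second-order errors from expanding $\Phi$ and $F_\star$ total at most $\Gamma\iota^2/2\le BqM\tau\zeta$. Therefore
$$F_\star(u_{k+1})\le F_\star(u_k)-\tau\kappa W_k+\tau\nu\qquad(k<k^*).\tag{11}$$

**Step 3. No partial derivative stays large.** Let $\zeta'=10B\zeta/\kappa$ and $k+N<k^*$. We claim that
$$\min_{k\le t<k+N}|D_{t,j}|\le\zeta'\qquad\text{for every }j\in S.\tag{12}$$
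Suppose not. One step changes $D_{t,j}$ by at most $HqM\iota\le\zeta'$, so its sign is constant on the window, say positive. Then (10) gives $\psi_{t,j}\ge1-\kappa/2$ throughout the window. Hence
$$-s_{k+N,j}\ge1-\kappa/2-2(1-\tau)^N>1-\kappa,$$
which contradicts $k+N<k^*$.

**Step 4. Progress over a window.** Let $\epsilon_1\ge2\zeta'$. Suppose that some $\omega\in(0,1]$ satisfies $2\iota\Gamma\le\omega$ and has the following property.

> (∗) If $k+N<k^*$ and $W_t\le\omega$ on $[k,k+N]$, then $\|D_t-D_k\|_\infty\le\epsilon_1/2$ on that window.

We claim that, whenever $k+N<k^*$,
$$\|D_k\|_\infty>\epsilon_1\quad\Longrightarrow\quad\tau\sum_{t=k}^{k+N-1}W_t\ge P:=\frac{\omega^2}{16B\Gamma}.\tag{13}$$
Indeed, (12) and (∗) force $W_t>\omega$ somewhere in the window. Also, $|W_{t+1}-W_t|\le\iota\Gamma$, and $\omega/(2\iota\Gamma)\le N$. So at least $\lfloor\omega/(2\iota\Gamma)\rfloor\ge\omega/(4\iota\Gamma)$ terms of the sum are at least $\omega/2$. This proves (13).

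**Step 5. Choice of parameters.** Each remaining requirement on $b$ will follow from an inequality $\zeta L^C\le c$, where $C$ is an absolute constant and $c$ is independent of $b,d,T,p$. Since
$$L=O\big(\kappa^{-1}\log(dRHb/(\sigma\epsilon))\big),$$
such an inequality holds for some $b$ polynomial in $1/c$, $1/\kappa$, $G$ and $\log(dRHT/(\sigma\epsilon p))$. After fixing $b$, we take the largest $\tau$ allowed by (8) and, when Step 4 is used, by $2\iota\Gamma\le\omega$.

### B.3 Proof of Theorem 2

*Proof.* Each point of $Z$ is a critical point of $F_\star$ restricted to a coordinate subspace. Sard's theorem states that the critical values of a $C^\infty$ function have measure zero. Thus the compact set $F_\star(Z)$ misses some interval $[c_1,c_2]\subset(F_\star(0),F_\star(0)+1)$ with $c_1<c_2$. By compactness, there is $\omega_1>0$ such that $\sum_j|u_j\partial_jF_\star(u)|\ge\omega_1$ whenever $F_\star(u)\in[c_1,c_2]$.

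Require $\nu\le\min\{\kappa\omega_1,c_2-c_1\}$. By (11), the loss cannot jump over this interval and cannot increase inside it. So $F_\star(u_k)\le c_2$ for all $k\le k^*$. Together with (9), this gives $k^*=T$ and proves part 1.

Summing (11) and using $F_\star(0)-\min F_\star\le qRG$ gives
$$\overline W:=\frac1T\sum_{k<T}W_k\le\frac{qRG}{\kappa\tau T}+\frac\nu\kappa.\tag{14}$$
Choose $b$ and $T_0>N$ so that both terms are at most $\epsilon/2$ and $\zeta'\le\epsilon/2$. Then (14) and (12) prove part 2.

For part 3, choose $0<\rho_0\le\epsilon/(4H)$ so that distinct points of $Z$ are at least $3\rho_0$ apart in $\ell_1$. By compactness, there is $\omega\in(0,1]$ such that every $u\in\mathcal K$ with $\sum_j|u_j\partial_jF_\star(u)|\le\omega$ lies within $\rho_0$ of $Z$.

Require $\zeta<\rho_0$. One step moves $u$ by at most $qM\iota\le\zeta$ in $\ell_1$. So a window on which $W_t\le\omega$ stays within $\rho_0$ of a single point of $Z$, and (∗) holds with $\epsilon_1=\epsilon$. Summing (13) over $k$ gives
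$$\#\{k<T:\|D_k\|_\infty>\epsilon\}\le N+t_1T\overline W/P.$$
It remains to choose $b$ and $T_0\ge2N/\epsilon$ so that the right side of (14) is at most $\epsilon P/(2t_1)$. Step 5 gives the stated parameter bounds. □

### B.4 Proof of Theorem 3

*Proof.* A convex function that is $H$-smooth with respect to $\ell_1$ satisfies
$$\|\nabla F_\star(u)-\nabla F_\star(u')\|_\infty^2\le H\langle\nabla F_\star(u)-\nabla F_\star(u'),u-u'\rangle$$
(Nesterov, 2018, Theorem 2.1.5). Let $t,t'<k^*$ with $|t-t'|\le\lfloor1/(L\iota)\rfloor$. Then $\|s_t-s_{t'}\|_\infty\le1/L$, and Lemma 7 gives
$$|u_{t,j}-u_{t',j}|\le\frac3L\min\{\Phi'(s_{t,j}),\Phi'(s_{t',j})\}.$$
Since $L\ge3$, it follows that $\|D_t-D_{t'}\|_\infty^2\le H(W_t+W_{t'})$.

Every index in a window of length $N$ is reached from its start in at most $2L\iota N+1\le J:=5LBt_1$ such jumps. So (∗) holds with
$$\epsilon_1=\frac\epsilon{4qR},\qquad\omega=\frac{\epsilon_1^2}{8HJ^2}.$$
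Require $\zeta'\le\epsilon_1/2$ and $t_1\nu\le\min\{\kappa P/2,\epsilon/4\}$.

Let $\mathcal G_k=F_\star(u_k)-\min F_\star$. By (11), this gap rises by at most $\epsilon/4$ over any $N$ or fewer steps. For $k<k^*$, convexity gives $\mathcal G_k\le2qR\|D_k\|_\infty$, so $\mathcal G_k>\epsilon/2$ implies $\|D_k\|_\infty>\epsilon_1$. Combining (11) and (13) gives
$$\mathcal G_{k+N}\le\max\{\mathcal G_k-\kappa P/2,\ 3\epsilon/4\}\qquad(k+N<k^*).$$

Apply this along the multiples of $N$. For all $k\le k^*$, we get
$$\mathcal G_k\le\max\{\mathcal G_0,3\epsilon/4\}+\epsilon/4\le\mathcal G_0+1.$$
With (9), this shows $k^*=T$. Since $\mathcal G_0\le qRG$, the same recursion gives $\mathcal G_k\le\epsilon$ for $T_0\le k<T$, where
$$T_0=N\lceil2qRG/(\kappa P)\rceil.$$
In each requirement above, the quantity $1/c$ of Step 5 is polynomial in the listed parameters. □

### B.5 Proof of Theorem 4

*Proof.* The logits $3,\dots,d$ remain equal. Put $s=\lambda x$, $\pi_0=\sum_{j\ge3}\pi_j$ and $\upsilon=e^{-\kappa/(2\lambda)}$. Take $d$ so large that $\upsilon\le\min\{\epsilon/2,\gamma\kappa/(40B)\}$. The partial derivatives are bounded by one and equal
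$$\begin{aligned}\partial_1F_e&=\pi_1\pi_0\big[-\gamma-(\gamma-\gamma_e)\pi_2/\pi_0\big],\\ \partial_2F_e&=\pi_2\big[\gamma\pi_1-\gamma_e(1-\pi_2)\big],\\ \partial_3F_e&=\pi_3\pi_1\big[\gamma+\gamma_e\pi_2/\pi_1\big].\end{aligned}$$
Take $\tau\le\kappa^2/\log(2T/p)$ small enough that $e_0\le\kappa/4$. Theorem 1 gives $\|s_k\|_\infty\le1+\kappa/4$. Thus the factors in front of the brackets are bounded below, and their logarithms change by $O(\tau)$ per step. The numerical conditions of Lemma 8 in the two applications below therefore hold for small $\delta$ and $\tau$, independently of $T$ and $p$.

*Token 2.* As long as $|s_2|\le1-2\kappa$,
$$\pi_2/\pi_0=\exp\big((s_2-s_3-2+\kappa)/\lambda\big)\le\upsilon.$$
The two possible values of its bracket then lie in $[-1,1]$ and differ by at least $|\gamma_1-\gamma_2|/2$. For every real $c$, one of them satisfies $\Delta(\cdot,c)\ge|\gamma_1-\gamma_2|/12$, as one sees by treating $|c|\le2$ and $|c|>2$ separately. Apply Lemma 9 with $h^2=(\gamma_1-\gamma_2)^2/288$, stopping at the first violation. With probability at least $1-p$, we have $|s_2|\le1-2\kappa$ throughout.

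*Token 1.* Lemma 8 with $D=-\gamma$, $\zeta=\upsilon$, $\bar G=2$ and $\mu_2=0$ gives $-\psi_{k,1}\ge1-\kappa/8$. Let $N'=\lceil\tau^{-1}\log(24/\kappa)\rceil$. For $k\ge N'$, we get $s_{k,1}\ge1-\kappa/4$, and hence $\pi_2/\pi_1\le\upsilon$.

*The remaining tokens.* Their bracket always lies in $[0,\bar G]$ with $\bar G=1+e^{3/\lambda}$. From time $N'$ on, it is within $\upsilon$ of $\gamma$. Since $\tau N'\ge1$, Lemma 8 applies for $k\ge2N'$ with $D=\gamma$, $\zeta=\upsilon$ and $\mu_2=\bar G\tau$. Thus $\psi_{k,3}\ge1-\kappa/8$, and $s_{k,3}\le-1+\kappa/4$ for $k\ge T_0:=3N'$.

At these times $\pi_0/\pi_1=\exp((2-\kappa+s_3-s_1)/\lambda)\le\upsilon$. Hence $\pi_1\ge1-2\upsilon\ge1-\epsilon$. □

## C Proof of Results in Section 5

### C.1 Proof of Theorem 5

*Proof.* Put $\varsigma=\sigma^2/(4G\sqrt b)$. The cube $[-R,R]^q$ has an $\ell_1$-net of radius $\varsigma/(4H)$ with at most $(1+4qRH/\varsigma)^q$ points. Apply Hoeffding's inequality to $\partial_jf(u,0;\xi)$ and to its square, for every net point, coordinate and environment. With probability at least $1-p$, their empirical means have errors at most $\varsigma/2$ and $G\varsigma/2$, respectively.

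By Assumption 1, on the whole cube the empirical means then have error at most $\varsigma$, and the empirical variances have error at most $4G\varsigma\le\sigma^2$. Both $\operatorname{avg}_e\partial_jF_e$ and $\operatorname{sd}_e\partial_jF_e$ change by at most $\varsigma$.

So the empirical distributions satisfy (7) with the population function $F_\star$. Conditionally on the training sets, the proof of Theorem 3 applies and gives (6). Finally, $F_{\rm test}(u,v)\le F_\star(u)+G\|v\|_1$ at every iterate. □

### C.2 Proof of Theorem 6

*Proof.* Both parts use the loss $\frac12(\langle w,z\rangle-y)^2$, with $d=2$ and two environments.

**Part 1.** Let $y$ be a uniform sign and let $z_j=y\varepsilon_j$, where $y,\varepsilon_1,\varepsilon_2$ are independent signs. In the first problem, $\mathbb E_e\varepsilon_1=1/2$ in both environments, while $\mathbb E_e\varepsilon_2$ takes the values $1/4$ and $3/4$. The second problem exchanges the two coordinates.

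Both problems have the form (3) with $\chi=1/2$, and both have nondegenerate noise. Their invariant predictors are $(1/2,0)$ and $(0,1/2)$. In both pooled distributions, $\varepsilon_1$ and $\varepsilon_2$ are independent with mean $1/2$. The rule's output thus has the same law in the two problems. It cannot be at distance less than $1/4$ from both predictors.

**Part 2.** Let $z_1,\varepsilon,\varepsilon'$ be independent signs. The first two are uniform, and $\mathbb E_e\varepsilon'=\gamma_e$ takes the values $0.7$ and $0.9$. Set $y=z_1+10\varepsilon$ and $z_2=\varepsilon\varepsilon'$. This is an instance of (3) with nondegenerate noise, and
$$\nabla F_e(w)=(w_1-1,\ w_2-10\gamma_e),\qquad w_\star=(1,0).$$
With probability at least $1-p$, every minibatch average of $z_1z_2$, $z_1y$ and $z_2y$ is within $0.01$ of its mean. On this event, each coordinate of the gradient error is at most $0.12$ whenever $\|w\|_\infty\le11$.

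The gradient given to Adam is
$$g_{t,j}=\frac{2r}L\big[\Phi'(s_{t,j})\hat g_{t,j}+\lambda's_{t,j}\big],\qquad\lambda'=\frac{\lambda_2L}{4r^2}.$$
Put $\rho=2r\eta B/(1-\sqrt{\beta_1})\le1/(20L)$. Lemma 7, $\alpha\le1$ and Grönwall's inequality give
$$|\Phi(s')-\Phi(s)|\le0.06\,(1+|\Phi(s)|)\qquad\text{when }|s'-s|\le\rho.\tag{15}$$

*A barrier property.* Suppose a coordinate has $g_t\ge0$ whenever $s_t\in(\bar s,\bar s+\rho]$. Once it is at most $\bar s$, it never exceeds $\bar s+\rho$.

To see this, argue by induction, and let $t_0$ be the latest time with $s_{t_0}\le\bar s$. The later gradients are nonnegative, so $-m_t\le\beta_1^{t-t_0}|m_{t_0}|$. Also $n_t\ge\beta_2^{t-t_0}n_{t_0}$. Thus $-\psi_t\le B\beta_1^{(t-t_0)/2}$, and the total rise is at most $\rho$. The mirrored statement holds as well.

Apply the barrier property at $w_j=\pm10$, by simultaneous induction on both coordinates. With (15), it gives $\|w_t\|_\infty\le11$ throughout. Now let $\Phi(s_*)=1/2$ and consider two cases.

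*Case 1: $\lambda'\bar s\ge2\Phi'(\bar s)$ for some $\bar s\in(0,s_*]$.* On $(\bar s,\bar s+\rho]$, we have $\hat g_{t,1}\ge-1.12$ and $\Phi'\le1.06\,\Phi'(\bar s)$. Hence $g_{t,1}\ge0$ there. The barrier property and (15) give $w_{k,1}\le0.59$ for all $k<T$.

*Case 2: $\lambda's<2\Phi'(s)$ for all $s\le s_*$.* Put $a_t=2r\Phi'(s_{t,2})/L\ge2r\alpha$. Whenever $s_{t,2}\le s_*$, we have $\hat g_{t,2}\le-6.38$, so $g_{t,2}\le-4a_t$. Until $s_{t,2}$ first reaches $s_*$, it therefore increases from zero. During this period $a_t$ increases and $|g_{t,2}|\le10a_t$. Hence
$$-\psi_{t,2}\ge c_0:=\frac{4(1-\beta_1)}{\sqrt{100+\delta/(2r\alpha)^2}}.$$
The level $s_*$ is thus reached within $k_0=\lceil s_*/(2r\eta c_0)\rceil$ steps. From then on, the mirrored barrier and (15) give $w_{k,2}\ge0.41$.

In both cases $\|w_k-w_\star\|_\infty\ge0.4$ for $k_0\le k<T$. The compatible test distribution with $\mathbb E\varepsilon'=0$ has excess risk $\frac12\|w_k-w_\star\|_2^2\ge0.08$.

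Finally, consider the hyperparameters of Theorem 3. They satisfy $\alpha\le\Phi(1-2\kappa)\le\epsilon_0\le1$, and (8) gives $L\rho\le\zeta/4\le1/20$. The batch size there may be increased to meet $b\ge C\log(2T/p)$. Since $s_*\le1$ and $\delta/(2r\alpha)^2=\zeta^2\le1$, we get $k_0\le\lceil3/(\tau(1-\beta_1))\rceil$. □

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 7

*Proof.* The function $\Phi$ is an odd polynomial with nonnegative coefficients and $\Phi'(0)=\alpha L$. So it suffices to consider $s\ge0$. On $[0,2]$,
$$\Phi''(s)\le\frac{\alpha L(L-1)}4(1+s/2)^{L-2},\qquad\Phi'(s)\ge\frac{\alpha L}2(1+s/2)^{L-1}.$$
For $s\ge2$, we have $\Phi''(s)\le(L-1)\Phi'(s)/s$. Hence $\Phi''\le L\Phi'$, and integration gives $\Phi'\le L(\alpha+\Phi)$. On $[0,1]$, the displayed lower bound on $\Phi'$ is at least $\frac L3\alpha(1+s/2)^L\ge\frac L3\Phi(s)$. □

### D.2 Proof of Lemma 8

*Proof.* Extend the sequences to negative times by their values at zero. Let $e_i=a_{k-i}\hat g_{k-i}/a_k-D$. Then
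$$|e_i|\le\zeta+\mu_2i+\bar G(e^{\mu_1i}-1)\le\zeta+(\mu_2+\bar G\mu_1)\,ie^{\mu_1i}.$$
For $\beta\in\{\beta_1,\beta_2\}$ and $\vartheta=1-\beta$,
$$\sum_{i\ge0}\vartheta\beta^ii^2e^{2\mu_1i}\le\vartheta\sum_{i\ge0}i^2e^{-\vartheta i/2}\le\frac{54}{\vartheta^2}.$$
By Minkowski's inequality, $(\sum_i\vartheta\beta^ie_i^2)^{1/2}\le2\zeta$. Therefore
$$|m_k/a_k-D|\le2\zeta,\qquad \sqrt{n_k+\delta}/a_k\le|D|+3\zeta.$$
If $|D|\ge2\zeta$, then
$$D\psi_k\ge|D|\,\frac{|D|-2\zeta}{|D|+3\zeta}\ge|D|-5\zeta.$$
Otherwise $D\psi_k\ge-2B\zeta\ge|D|-4B\zeta$. Since $B\ge1$, both cases give the claim. □

### D.3 Proof of Lemma 9

*Proof.* Set $\varrho'_t=\varrho_t$ for $1\le t<k^*$, and $\varrho'_t=1$ otherwise. Theorem 1 gives $\mathbb E[\varrho'_t\mid\mathcal F_t]\ge8\kappa$.

Fix $k<T$ and let $\theta_t=\tau(1-\tau)^{k-t}$, so that $\sum_t\theta_t\le1$ and $\sum_t\theta_t^2\le\tau$. By the Azuma–Hoeffding inequality, except with probability $e^{-2\kappa^2/\tau}$,
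$$\sum_{t\le k}\theta_t\varrho'_t\ge8\kappa\sum_{t\le k}\theta_t-\kappa.$$
If $k<k^*$, then (4) yields
$$\lambda|x_{k+1}|\le(1-4\kappa)+\kappa/2+\tau/2+e_0\le1-2\kappa,$$
where the term $\tau/2$ accounts for $t=0$. A union bound over $k$ finishes the proof. □

### D.4 Proof of Lemma 10

*Proof.* In this proof, $\|\cdot\|_a$ denotes the $L^a$ norm of a random variable. Let $g^0$ be the same minibatch derivative evaluated at $(u,0)$, and let $V=\operatorname{Var}(g^0)$. By (7),
$$V\ge(\operatorname{sd}_e\partial_jF_e)^2+\sigma^2/b,\qquad|\mathbb Eg^0|\le\sqrt{2V}/\chi.$$
Split $g^0-\mathbb Eg^0$ into its environment part and its sampling part. Their $L^4$ norms are at most $|\mathcal E|^{1/4}\operatorname{sd}_e\partial_jF_e$ and $3G/\sqrt b$, respectively. Thus $\|g^0-\mathbb Eg^0\|_4\le(K-1)\sqrt V$.

Since $|\hat g-g^0|\le H\epsilon_0\le\sqrt V/2$, we obtain
$$\|\hat g-\mathbb E\hat g\|_2\ge\sqrt V/2,\qquad\|\hat g-\mathbb E\hat g\|_4\le K\sqrt V,\qquad|\mathbb E\hat g|\le2\sqrt V/\chi.$$
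Fix $c$ and put $\mu=\|\hat g-c\|_2\ge\max\{\sqrt V/2,|\mathbb E\hat g-c|\}$. Then $\|\hat g-c\|_4\le3K\mu$ and $|c|\le5\mu/\chi$. As $K\ge5$, it follows that $\big\||\hat g|+|c|\big\|_4\le5K\mu/\chi$. Hölder's inequality now gives
$$\mu^2=\mathbb E\big[\Delta(\hat g,c)\,|\hat g-c|\,(|\hat g|+|c|)\big]\le\|\Delta(\hat g,c)\|_2\cdot\frac{15K^2\mu^2}\chi.$$
Hence $\|\Delta(\hat g,c)\|_2\ge\chi/(15K^2)$. □
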